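# Order of accuracy in perturbation-based inference: High-order effective models and a second-order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a stable procedure can recover a homogenised Langevin equation from observations of Brownian motion in a two-scale potential, when the scale $\varepsilon$ and the periodic microstructure are unknown. In one dimension we construct, for every $k$, a stable procedure that estimates drift and diffusion coefficient with bias $O(\varepsilon^k)$. From one trajectory of length $T$ sampled with step $h$, its error is $O(\varepsilon^k+h^k+T^{-1/2})$. In higher dimensions the same holds with $k=2$ for all confining potentials, and with any $k$ for generic ones. For anisotropic quadratic potentials, however, stable procedures have order at most two. The obstruction is a chiral microstructure whose second-order effect imitates a change of the effective diffusivity.

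## 1. Introduction

Effective stochastic differential equations are often calibrated against data from a more detailed system. A standard test problem is Brownian motion in a two-scale potential,
$$
dX^\varepsilon=-\sigma\nabla U_a(X^\varepsilon)\,dt-\frac{\sigma}{\varepsilon}\nabla p(X^\varepsilon/\varepsilon)\,dt+\sqrt{2\sigma}\,dW ,\tag{1}
$$
in $\mathbb R^d$, where $U_a=\sum_{j=1}^n a_jV_j$ and $p$ is smooth and periodic. As $\varepsilon\to0$, the solution converges weakly to that of
$$
dX=-\Sigma\nabla U_a(X)\,dt+\sqrt{2\Sigma}\,dW ,\tag{2}
$$
with a matrix $\Sigma$ that depends on $\sigma$ and $p$. The task is to infer $\theta=(a,\Sigma)$ from observations of (1), knowing only the functions $V_j$.

Maximum likelihood fails for this problem unless the data are subsampled [15]. Krumscheid [13] explained the failure as a lack of stability, in analogy with the Lax equivalence theorem, and derived a stable estimator from Dynkin's formula. His error bound is of first order in $\varepsilon$, and he observed second order numerically in some examples. Later remedies use filtered data [1, 9] or eigenfunction estimating equations [2]. The minimum distance estimator of [5] uses the invariant law, which determines $a$ but not $\Sigma$. To our knowledge, the rigorous results for the full parameter give either asymptotic unbiasedness or a bias bound of at most first order.

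The analogy with numerical analysis suggests a further question. Stability can limit the order of a scheme, as in Dahlquist's barrier [6]. *What is the highest order in $\varepsilon$ that a stable estimation procedure can have?* Richardson extrapolation is not available, since the data come at a single, unknown value of $\varepsilon$.

Our answer has two parts. First, the weak error of homogenisation does not limit the order. Every order is attainable for $d=1$, and for $d\ge2$ under an algebraic condition on $U_a$ that holds generically. Order two is always attainable (Proposition 4.1). The error bound for a single discretely observed trajectory is uniform in $\varepsilon$ and in the sampling step (Proposition 4.2), unlike the corresponding bound in [13, Section 4.3]. Second, for the Ornstein–Uhlenbeck model in dimension $d\ge2$ the maximal order is exactly two (Proposition 5.1). With measurement noise, this barrier applies to all estimators over a wide range of sample sizes (Corollary 5.1).

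Several of our tools are classical. We use perturbed test functions [14] and higher-order homogenised operators [3], in the spirit of weak backward error analysis [7]. The estimating equations extend those of [10, 13]. The barrier uses planar duality in the manner of Keller and Dykhne [8, 12]. The new steps are the separation of $\Sigma$ from its unknown corrections, and the construction showing that this separation can be impossible.

Section 2 defines stability and order. Section 3 constructs the procedure, and Section 4 analyses its error. The barrier is proved in Section 5, and Section 6 lists open questions.

## 2. Accuracy Framework for Inference from Multiscale Data

Let $C_P^\infty$ be the space of smooth functions on $\mathbb R^d$ whose derivatives of all orders grow at most polynomially. A subset is *bounded* if each derivative obeys one polynomial bound throughout the subset.

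**Assumption 2.1.** The functions $V_j\in C_P^\infty$ have linearly independent gradients. The parameter set $\Theta$ is a compact set of pairs $(a,\Sigma)$ with $\Sigma$ symmetric positive definite. There are $c_1,c_2>0$ such that $x\cdot\nabla U_a(x)\ge c_2|x|^2-c_1$ for all $a$ in the projection $\Theta_1$ of $\Theta$.

All processes are taken stationary, and $X_\theta$ denotes the solution of (2). We often write $U$ for $U_a$. The processes (1) and (2) are reversible, with invariant laws $\mu^\varepsilon\propto e^{-U(x)-p(x/\varepsilon)}dx$ and $\mu\propto e^{-U}dx$.

The function $p$ may have any period lattice. Let $\langle\cdot\rangle$ be the average over a period cell with weight proportional to $e^{-p(y)}$. We write $\partial_i,\partial_i^y$ for derivatives in $x,y$, sum over repeated indices, and put
$$
D_i=\partial_i-\partial_iU,\qquad D_i^y=\partial^y_i-\partial_i^yp .
$$
On functions of $(x,y)$ evaluated at $y=x/\varepsilon$, the generator of (1) acts as $\sigma\mathcal L^\varepsilon$, where
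$$
\mathcal L^\varepsilon=\varepsilon^{-2}\mathcal L_0+\varepsilon^{-1}\mathcal L_1+\mathcal L_2,\qquad
\mathcal L_0=D^y_i\partial^y_i,\quad \mathcal L_1=D_i^y\partial_i+D_i\partial_i^y,\quad \mathcal L_2=D_i\partial_i .
$$
The periodic corrector $\chi$ solves $\mathcal L_0\chi=\nabla p$ with $\langle\chi\rangle=0$. The effective diffusivity is [15]
$$
\Sigma=\sigma K(p),\qquad K_{ij}=\delta_{ij}+\langle\partial_i^y\chi_j\rangle=\langle(e_i+\nabla\chi_i)\cdot(e_j+\nabla\chi_j)\rangle .
$$

A family of microstructures $(\sigma,p)$ is *bounded* if the lattice is fixed, $\sigma$ ranges over a compact subset of $(0,\infty)$, and $p$ is bounded in every $C^r$ norm. All estimates below are uniform over such families and over bounded sets of test functions. For $\phi\in C_P^\infty$ and smooth periodic $g$,
$$
\int\phi(x)g(x/\varepsilon)\,d\mu^\varepsilon=\langle g\rangle\int\phi\,d\mu+O(\varepsilon^r)\quad\text{for every }r. \tag{3}
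$$
To see this, expand $ge^{-p}$ and $e^{-p}$ in Fourier series and use that $\phi e^{-U}$ and $e^{-U}$ are Schwartz functions.

As in [13], we identify a procedure with its large-sample limit $\Lambda(Y)$, a function of the law of the observed process $Y$. It is *model consistent* if $\Lambda(X_\theta)=\theta$ on $\Theta$. To discuss orders we need a quantitative counterpart of the $\varepsilon$-stability of [13]. Given $\ell\in\mathbb N$, $\tau>0$ and a bounded set $\mathcal T\subset C_P^\infty$, let
$$
\mathsf d(Y,Y')=\sup_{\phi_i\in\mathcal T,\ t_i\in[0,\tau]}\Bigl|\mathbb E\prod_{i=1}^\ell\phi_i(Y(t_i))-\mathbb E\prod_{i=1}^\ell\phi_i(Y'(t_i))\Bigr| .\tag{4}
$$

**Definition 2.1 (Lipschitz stability).** A procedure is *Lipschitz stable* if, for some distance of the form (4), we have $|\Lambda(Y)-\Lambda(Y')|\le C\,\mathsf d(Y,Y')$ for all $Y,Y'$ within a fixed positive distance of $\{X_\theta:\theta\in\Theta\}$.

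**Definition 2.2 (Moment procedure).** A *moment* is a quantity $\int\mathbb E\prod_i\phi_i(Y(t_i))\,\nu(dt)$, where $\phi_i\in C_P^\infty$ and $\nu$ is a finite signed measure of compact support. A *moment procedure* has the form $\Lambda(Y)=H(m(Y))$, where $m$ is a finite vector of moments and $H$ is $C^1$ near $\{m(X_\theta):\theta\in\Theta\}$.

Moment procedures are Lipschitz stable.

**Definition 2.3 (Order).** A procedure has *order* $k$ if $\Lambda(X^\varepsilon)=\theta+O(\varepsilon^k)$ as $\varepsilon\to0$, uniformly over every bounded family of microstructures and over all $a$ with $\theta=(a,\sigma K(p))\in\Theta$.

**Remark 2.1.** The question needs both the stability requirement and the structure of (1). Without stability, one can read $\sigma$ from the quadratic variation and the microstructure from the exact invariant density. For general fast–slow systems, on the other hand, first order cannot be improved. Consider
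$$
dX=\varepsilon^{-1}Y\,dt,\qquad dY=-(\varepsilon^{-2}g_0+\varepsilon^{-1}g_1)Y\,dt+\sqrt2\,\varepsilon^{-1}dW .
$$
The choices $(g_0,g_1)=(1,1)$ and $(1+\varepsilon,0)$ give the same process, but effective diffusivities $1$ and $(1+\varepsilon)^{-2}$.

## 3. A High-Order Inference Technique

Fix $k\ge2$. We first fit a differential operator of order $k+1$ that describes the data up to $O(\varepsilon^k)$. We then extract $\Sigma$ from this operator.

### 3.1. The modified generator

Assign weight $|\alpha|$ to the function $\partial^\alpha U$ for $|\alpha|\ge1$, weight $|\gamma|$ to the derivative $\partial^\gamma$, and weight $2$ to $\partial_t$. Let $\mathcal W_j$ be the span of the operators
$$
(\partial^{\alpha_1}U)\cdots(\partial^{\alpha_r}U)\,\partial_t^l\,\partial^\gamma,\qquad r,l\ge0,\quad|\gamma|\ge1,
$$
of total weight $j$. We write $\mathcal W_j[y]$ when the coefficients are smooth periodic functions of $y$. These operators are applied to functions of $(t,x)$.

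**Lemma 3.1.** *There are operators $\mathcal R_0=I$ and $\mathcal R_j\in\mathcal W_j[y]$, $j\ge1$, and operators $\mathcal M_j\in\mathcal W_{j+2}$ not containing $\partial_t$, with $\mathcal M_0=K_{ij}D_i\partial_j$, such that $\mathcal R^\varepsilon=\sum_{j\le k+1}\varepsilon^j\mathcal R_j$ satisfies*
$$
(\partial_t+\mathcal L^\varepsilon)\mathcal R^\varepsilon=\partial_t+\sum_{j<k}\varepsilon^j\mathcal M_j+\varepsilon^k\bigl[\mathcal L_1\mathcal R_{k+1}+(\partial_t+\mathcal L_2)(\mathcal R_k+\varepsilon\mathcal R_{k+1})\bigr].\tag{5}
$$
*The coefficients depend only on $p$ and are bounded on bounded families. The identity holds for every smooth $U$ and every $k\ge1$.*

*Proof.* Treat the derivatives of $U$ as formal symbols. It suffices to solve $\mathcal L_0\mathcal R_1+\mathcal L_1\mathcal R_0=0$ and
$$
\mathcal L_0\mathcal R_{j+2}+\mathcal L_1\mathcal R_{j+1}+(\partial_t+\mathcal L_2)\mathcal R_j=\delta_{j0}\partial_t+\mathcal M_j,\qquad j\ge0.\tag{6}
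$$
The operator $\mathcal L_0$ is invertible on smooth periodic functions with $\langle\cdot\rangle=0$, uniformly on bounded families. Take $\mathcal R_1=\chi\cdot\nabla$ and $\mathcal R_2=(-\mathcal L_0)^{-1}\mathcal S$, where
$$
\mathcal S=f_{ij}\partial_i\partial_j+g_{ij}D_i\partial_j,\qquad f_{ij}=D_i^y\chi_j,\quad g_{ij}=\partial_i^y\chi_j-\langle\partial_i^y\chi_j\rangle.\tag{7}
$$
This solves the first equation and (6) for $j=0$.

Let $j\ge1$, and suppose that the earlier equations hold. For $Q\in\mathcal W_j$, they continue to hold after adding $Q$ to $\mathcal R_j$ and $\chi\cdot\nabla Q$ to $\mathcal R_{j+1}$. This change adds $(\partial_t+\mathcal M_0)Q$ to
$$
N=\langle\mathcal L_1\mathcal R_{j+1}+(\partial_t+\mathcal L_2)\mathcal R_j\rangle\in\mathcal W_{j+2}.
$$
Write $N=\sum_l\partial_t^lN_l$ with $N_l$ free of $\partial_t$, and choose
$$
Q=-\sum_l\sum_{0\le r<l}\partial_t^{\,l-1-r}(-\mathcal M_0)^rN_l .
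$$
The average becomes $\mathcal M_j:=\sum_l(-\mathcal M_0)^lN_l$. Equation (6) is then solvable for $\mathcal R_{j+2}$, which we take with zero average at this stage. Each $\mathcal R_j$ is modified at most twice. ∎

Put $\mathcal M^\varepsilon=\sigma\sum_{j<k}\varepsilon^j\mathcal M_j$. Let $\psi,\phi\in C_c^\infty(\mathbb R^d)$ and $w\in C_c^\infty(0,\tau)$. After rescaling time by $\sigma$, apply Dynkin's formula to $\mathcal R^\varepsilon(w\phi)$. This function vanishes at both ends of the time interval, so (5) gives
$$
\int_0^\tau\mathbb E\Bigl[\psi(X^\varepsilon(0))\,\bigl(w'(t)\phi+w(t)\mathcal M^\varepsilon\phi\bigr)(X^\varepsilon(t))\Bigr]dt=O(\varepsilon^k).\tag{8}
$$
This estimating equation is linear in $\mathcal M^\varepsilon$ and contains no oscillating function.

### 3.2. Separating the effective diffusivity from its corrections

The coefficient of the second derivatives in $\mathcal M^\varepsilon$ is only $\Sigma+O(\varepsilon)$. In one dimension the corrections can be removed by means of the scale function $S(x)=\int_0^xe^{U}$.

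**Lemma 3.2.** *Let $d=1$. There are numbers $\gamma_j=O(\varepsilon^j)$ such that, for every $\varphi$ with $\varphi'\in C_c^\infty(\mathbb R)$,*
$$
\Sigma\int\varphi'\,dx+\int(\mathcal M^\varepsilon\varphi)\Bigl(S+\sum_{j=1}^{k-1}\gamma_jS^{(j)}\Bigr)e^{-U}dx=O(\varepsilon^k).\tag{9}
$$

*Proof.* Add a constant to $p$ so that $e^{-p}$ has Lebesgue mean one. Then $1+\chi'=Ke^{p}$, so $Ke^p$ also has Lebesgue mean one. Define periodic functions $\pi_j$ of Lebesgue mean zero by $\pi_1'=Ke^p-1$ and $\pi_{j+1}'=-\pi_j$. Put
$$
\rho=e^{-U(x)-p(x/\varepsilon)},\qquad s=S+\sum_{j=1}^k\varepsilon^j\pi_j(x/\varepsilon)S^{(j)} .
$$
The derivative of $s$ telescopes, and $\rho s'=K+O(\varepsilon^k)$ locally uniformly.

Let $\Phi(x)=(\mathcal R^\varepsilon\varphi)(x,x/\varepsilon)$. Every term of $\mathcal R_j$, $j\ge1$, differentiates its argument in $x$. Hence $\Phi-\varphi$ is supported in $\operatorname{supp}\varphi'$. Also $\Phi'=O(1)$. The generator of (1) is $\sigma\rho^{-1}\partial\rho\,\partial$, so (5) yields
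$$
\int(\mathcal M^\varepsilon\varphi)s\rho\,dx=-\sigma\int\Phi'\rho s'\,dx+O(\varepsilon^k)=-\Sigma\int\varphi'\,dx+O(\varepsilon^k).
$$
Averaging the left side as in (3) gives (9) with $\gamma_j=\varepsilon^j\langle\pi_j\rangle$. ∎

In higher dimensions we use the way in which the corrections depend on $x$. Let $\mathcal P_k(a)$ be the span of the products of derivatives of $U_a$ with weight between $1$ and $k-1$. By Lemma 3.1, the symmetric coefficient matrix $G^\varepsilon$ of the second derivatives in $\mathcal M^\varepsilon$ satisfies
$$
G^\varepsilon_{ij}-\Sigma_{ij}\in\mathcal P_k(a).\tag{10}
$$
Give $\partial^\alpha V_j$ the weight $|\alpha|$. Let $\mathcal F$ be the finite-dimensional span of $1$ and of the products of derivatives of the $V_j$ with weight at most $k-1$. It contains every $\mathcal P_k(a)$.

**Assumption 3.1.** There are linear functionals $\lambda_a$ on $\mathcal F$, smooth in $a$ near $\Theta_1$, such that $\lambda_a(1)=1$ and $\lambda_a(\mathcal P_k(a))=0$ for $a\in\Theta_1$.

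**Lemma 3.3.** *Assumption 3.1 holds in each of the following cases.*

1. *$k=2$.*
2. *$k=4$ and $U_a=a_0|x|^4+\frac12x^TMx$, where $a=(a_0,M)$ and $a_0>0$.*
3. *$k$ is arbitrary, the $V_j$ are the nonconstant monomials of degree at most $q$, the degree $q$ is large enough in terms of $k$ and $d$, and $\Theta_1$ avoids a certain proper algebraic subset of $\mathbb R^n$.*

*Proof.* It suffices that $1$ and the formally distinct products spanning $\mathcal P_k(a)$ be linearly independent for each $a\in\Theta_1$. Indeed, one can then take for $\lambda_a$ the first row of the pseudoinverse of the matrix with these columns. If all $V_j$ are even, only products of even weight matter, since $\lambda_a$ can be composed with the projection onto even functions.

(1) If $v\cdot\nabla U$ were constant for some $v\ne0$, Assumption 2.1 would fail along $\mathbb Rv$.

(2) Suppose that $c+\operatorname{tr}(A\nabla^2U)+\nabla U\cdot A'\nabla U=0$ with $A,A'$ symmetric. The terms of degree six give $A'=0$. Those of degree two then give $2A+(\operatorname{tr}A)I=0$. Hence $A=0$ and $c=0$.

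(3) Together with $1$, the products are finitely many distinct monomials in the jet of $U$, say $R$ of them. Choose $R$ jets at which their evaluation matrix is invertible. By Hermite interpolation, some polynomial has these jets at $R$ distinct points. The determinant of the evaluations at these points is therefore a nonzero polynomial in $a$. ∎

For quadratic potentials the assumption fails at $k=3$, because $\nabla^2U$ is constant.

### 3.3. The estimation procedure

Given a process $Y$, we define $\Lambda(Y)=(\hat a,\hat\Sigma)$ in three linear steps.

*Step 1.* Choose $0\le\zeta\in C_c^\infty$ such that the $\nabla V_j$ are linearly independent on $\{\zeta>0\}$. Solve the score matching equations [11]
$$
\sum_l\mathbb E\bigl[(\zeta\nabla V_j\cdot\nabla V_l)(Y(0))\bigr]\hat a_l=\mathbb E\bigl[\operatorname{div}(\zeta\nabla V_j)(Y(0))\bigr],\qquad1\le j\le n.
$$

*Step 2.* Let $(\mathcal B_s)$ be a basis of the span $\mathcal D$ of all operators $(\prod_i\partial^{\alpha_i}V_{j_i})\partial^\gamma$ with $|\alpha_i|,|\gamma|\ge1$ and weight at most $k+1$. The product may be empty. This space contains $\mathcal M^\varepsilon$ and the generator $\mathcal A_\theta$ of (2). For finitely many triples $(\psi_r,\phi_r,w_r)$ as in (8), set
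$$
A_{rs}=\int w_r(t)\,\mathbb E[\psi_r(Y(0))\,\mathcal B_s\phi_r(Y(t))]\,dt,\qquad b_r=-\int w_r'(t)\,\mathbb E[\psi_r(Y(0))\,\phi_r(Y(t))]\,dt.
$$
Define $\hat{\mathcal M}=\sum_s(A^+b)_s\mathcal B_s$.

*Step 3.* If $d=1$, insert $\hat{\mathcal M}$ and $U_{\hat a}$ into the left side of (9), for finitely many functions $\varphi_r$. Set these expressions to zero and solve for $(\hat\Sigma,\gamma_1,\dots,\gamma_{k-1})$ by least squares. If $d\ge2$, set $\hat\Sigma_{ij}=\lambda_{\hat a}(\hat G_{ij})$, where $\hat G$ is the coefficient matrix of the second derivatives in $\hat{\mathcal M}$.

No step uses $\varepsilon$, $\sigma$, $p$ or the period lattice.

## 4. Error Analysis

### 4.1. Rank conditions and order

**Lemma 4.1.** *The test functions can be chosen so that all linear systems in Section 3.3 have full column rank at $Y=X_\theta$, for every $\theta\in\Theta$. Their moments satisfy $m(X^\varepsilon)-m(X_\theta)\to0$ uniformly on bounded families.*

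*Proof.* We begin with the convergence. Consider sequences along which $\varepsilon\to0$ and $\theta\to\theta_0$. The process $Z=X^\varepsilon+\varepsilon\chi(X^\varepsilon/\varepsilon)$ satisfies
$$
dZ=(I+\nabla\chi)\bigl(-\sigma\nabla U\,dt+\sqrt{2\sigma}\,dW\bigr).
$$
The moments of $\mu^\varepsilon$ are uniformly bounded, so $Z$ and $X^\varepsilon$ are tight. By (3) and (5), every limit solves the martingale problem for $\mathcal A_{\theta_0}$ with the invariant initial law. This problem is well posed, so the limit is $X_{\theta_0}$. The same argument shows that $m(X_\theta)$ is continuous in $\theta$. Compactness of $\Theta$ gives uniform convergence.

The matrix in Step 1 is a positive definite Gram matrix. For Step 2, fix $\theta$ and suppose that $\mathcal B\in\mathcal D$ is annihilated by the rows of all possible triples. Then $\mathbb E[\psi(X_\theta(0))\mathcal B\phi(X_\theta(t))]=0$ for all $\psi,\phi$ and $0<t<\tau$. Letting $t\to0$ gives $\mathcal B=0$. Thus finitely many triples give full rank at $\theta$, and hence near $\theta$. A finite cover of $\Theta$ completes the choice.

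For Step 3 with $d=1$, integration by parts gives
$$
\int(\mathcal A_\theta\varphi)S^{(j)}e^{-U}dx=-\Sigma\int\varphi'\,e^{-U}(e^U)^{(j)}dx .\tag{11}
$$
Up to nonzero factors, the columns are therefore the pairings of $\varphi_r'$ with $e^{-U}(e^U)^{(j)}$, $0\le j<k$. These functions are linearly independent. Otherwise $e^U$ would solve a linear differential equation with constant coefficients and grow at most exponentially, contrary to Assumption 2.1. The covering argument applies again. ∎

With this choice, Steps 1–3 define a smooth function $H$ near the compact set $\{m(X_\theta)\}$. We multiply $H$ by a smooth cutoff equal to one near that set, so that it becomes bounded and globally Lipschitz.

**Proposition 4.1.** *Let $k\ge2$, and suppose that $d=1$ or that Assumption 3.1 holds. Then $\Lambda$ is a model consistent moment procedure of order $k$. Moreover, $\Lambda(Y^\varepsilon)\to\theta$ for any processes $Y^\varepsilon$ whose two-time laws converge weakly to those of $X_\theta$.*

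*Proof.* Let $Y=X_\theta$. Integration by parts gives $\hat a=a$, and Dynkin's formula gives $\hat{\mathcal M}=\mathcal A_\theta$. Then $\hat\Sigma=\Sigma$, by (11) with $j=0$ or by $\lambda_a(1)=1$. This proves model consistency. The last assertion follows because all test functions are bounded and continuous.

Now let $Y=X^\varepsilon$. By Lemma 4.1, for small $\varepsilon$ the cutoff is inactive and the matrices in Steps 1 and 2 have full column rank with uniformly bounded pseudoinverses. Hence (3) and (8) give
$$
\hat a=a+O(\varepsilon^k),\qquad\hat{\mathcal M}=\mathcal M^\varepsilon+O(\varepsilon^k)\quad\text{in }\mathcal D .
$$
Step 3 is a smooth function of $(\hat a,\hat{\mathcal M})$ near the compact set $\{(a,\mathcal A_\theta)\}$, and $\mathcal M^\varepsilon=\mathcal A_\theta+O(\varepsilon)$. At $(a,\mathcal M^\varepsilon)$ it returns $\Sigma+O(\varepsilon^k)$ if $d=1$, by Lemma 3.2 and the rank condition. If $d\ge2$, it returns $\Sigma$ by (10). ∎

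### 4.2. One discretely observed trajectory

Suppose that $X^\varepsilon(ih)$ is observed for $0\le ih\le T+\tau$, and let $N=\lfloor T/h\rfloor$. We replace the moments in Step 1 by sample means. Each moment $\int w(t)\mathbb E[\psi(Y(0))\phi(Y(t))]dt$ in Step 2 is replaced by
$$
\frac1N\sum_{i=0}^{N-1}\psi(X^\varepsilon(ih))\;h\sum_jw(jh)\,\phi\bigl(X^\varepsilon((i+j)h)\bigr).\tag{12}
$$
Let $\hat\theta$ be the value of $H$ at these empirical moments.

**Proposition 4.2.** *Under the hypotheses of Proposition 4.1, uniformly on bounded families,*
$$
\bigl(\mathbb E|\hat\theta-\theta|^2\bigr)^{1/2}\le C\bigl(\varepsilon^k+h^k+T^{-1/2}\bigr)\qquad\text{for all }\varepsilon,h\in(0,1],\ T\ge1 .
$$

*Proof.* Let $P_t^\varepsilon$ be the semigroup of (1). The mean of (12) is the trapezoidal sum of $t\mapsto w(t)\int\psi P_t^\varepsilon\phi\,d\mu^\varepsilon$. The spectral theorem gives $\|\partial_t^rP^\varepsilon_t\|\le C_rt^{-r}$ on $L^2(\mu^\varepsilon)$. The integrand is thus bounded in $C_c^\infty(0,\tau)$ independently of $\varepsilon$. By Poisson summation, the quadrature error is $O(h^k)$.

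The drift condition in Assumption 2.1 implies a Poincaré inequality for $\mu$, uniformly in $a$ [4]. Since $d\mu^\varepsilon/d\mu$ is bounded above and below, $P_t^\varepsilon$ has a spectral gap independent of $\varepsilon$. The $i$th summand in (12) is bounded and depends on the path on $[ih,ih+\tau]$. The covariance of two summands is therefore at most $Ce^{-c|i-i'|h}$, and the variance of (12) is at most $C/T$. The same holds for the sample means in Step 1. The claim follows from Proposition 4.1, since $H$ is bounded and Lipschitz. ∎

## 5. Application: An Order Barrier for Quadratic Potentials

Let $d\ge2$ and $U=\frac12x^TMx$, so that (2) is an Ornstein–Uhlenbeck process, as in [13, Section 5.2]. We write $X^{\varepsilon,p}$ for the solution of (1).

**Proposition 5.1.** *Let $M$ be positive definite and not a multiple of $I$. Suppose that $\Theta$ contains $(M,\Sigma)$ for all symmetric $\Sigma$ near $\sigma I$. Then there are a smooth periodic $p$ with $K(-p)=K(p)$, potentials $p_\varepsilon=-p+O(\varepsilon^2)$ in $C^\infty$, and a symmetric matrix $B\ne0$ with the following properties.*

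1. *For every distance of the form (4) and all small $\varepsilon$,*
$$
K(p_\varepsilon)=K(p)+\varepsilon^2B,\qquad\mathsf d(X^{\varepsilon,p},X^{\varepsilon,p_\varepsilon})\le C\varepsilon^3 .
$$
*The maximal order of a Lipschitz stable procedure on $\Theta$ is exactly two.*

2. *Every model consistent moment procedure satisfies*
$$
\Lambda(X^{\varepsilon,p})-\Lambda(X^{\varepsilon,-p})=\varepsilon^2(0,\sigma B)+o(\varepsilon^2).
$$

In (2), both microstructures are fixed and have the same effective model, and the discrepancy does not depend on the procedure. Both parts apply even when $M$ is known. For the proof we rescale time so that $\sigma=1$.

### 5.1. Moments to second order

Let $p$ be even. Put $\Gamma(s)=\langle\chi\otimes e^{s\mathcal L_0}\chi\rangle$, and write $\mathcal N(A)=A_{ij}D_i\partial_j$ for a constant matrix $A$. Let
$$
\mathcal S^\dagger=f_{ij}D_jD_i+g_{ij}D_j\partial_i
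$$
be the formal adjoint of (7) with respect to $e^{-U}dx$.

**Lemma 5.1.** *For even $p$ and every smooth $U$, we have $\mathcal R_1=\chi\cdot\nabla$, $\langle\mathcal R_2\rangle=\mathcal N(\Gamma(0))$, $\mathcal M_1=0$ and*
$$
\mathcal M_2=\langle\mathcal S^\dagger(-\mathcal L_0)^{-1}\mathcal S\rangle-\Gamma_{ij}(0)D_i\mathcal L_2\partial_j+\mathcal M_0\,\mathcal N(\Gamma(0)).\tag{13}
$$

*Proof.* We follow the construction in Lemma 3.1. For any $v(x,y)$, integration by parts in $y$ gives
$$
\langle\mathcal L_1v\rangle=D_l\langle\partial_l^yv\rangle=D_l\langle\chi_l\mathcal L_0v\rangle,\qquad
\langle\chi_l\mathcal L_1v\rangle=-\partial_i\langle(\partial^y_i\chi_l)v\rangle-D_i\langle(D^y_i\chi_l)v\rangle .
$$
Since $\chi$ is odd, $(-\mathcal L_0)^{-1}\mathcal S$ is even in $y$. At step $j=1$ we therefore have $N=0$, so $Q=\mathcal M_1=0$. At step $j=2$, before the modification by $Q$,
$$
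N=D_l\langle\chi_l\mathcal L_0\mathcal R_3\rangle=-D_l\bigl\langle\chi_l\bigl(\mathcal L_1\mathcal R_2+(\partial_t+\mathcal L_2)\mathcal R_1\bigr)\bigr\rangle
=\langle\mathcal S^\dagger(-\mathcal L_0)^{-1}\mathcal S\rangle-\Gamma_{ij}(0)D_i(\partial_t+\mathcal L_2)\partial_j .
$$
Thus $Q=\mathcal N(\Gamma(0))$, and (13) follows. ∎

Return to the quadratic potential, and let $P_t$ be the semigroup of the homogenised process $X$. Fix $0\le t_1\le\dots\le t_\ell\le\tau$ and $\phi_i\in\mathcal T$. On $[t_{i-1},t_i]$ define, backwards in $i$,
$$
u_i(t)=P_{t_i-t}\bigl(\phi_i\,u_{i+1}(t_i)\bigr),\qquad u_{\ell+1}=1 .
$$
For a differential operator $\mathcal B$, put
$$
I_0(K)=\mathbb E\prod_i\phi_i(X(t_i)),\qquad I_1(K;\mathcal B)=\sum_{i=2}^\ell\int_{t_{i-1}}^{t_i}\mathbb E\Bigl[\prod_{j<i}\phi_j(X(t_j))\;\mathcal Bu_i(t,X(t))\Bigr]dt .
$$
The Ornstein–Uhlenbeck semigroup preserves bounded subsets of $C_P^\infty$, and $\mu$ does not depend on $K$. By Duhamel's formula, these quantities are smooth in $K$, uniformly in the times and test functions, and
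$$
I_0(K+sB)=I_0(K)+s\,I_1(K;\mathcal N(B))+O(s^2).\tag{14}
$$

**Lemma 5.2.** *Uniformly in the times, the test functions, and even $p$ in a bounded family,*
$$
\mathbb E\prod_i\phi_i(X^{\varepsilon,p}(t_i))=I_0(K)+\varepsilon^2I_1(K;\mathcal M_2)+\varepsilon^2I_2+O(\varepsilon^3).\tag{15}
$$
*Here $I_2$ depends on $p$ only through $K$ and the matrices $\Gamma(|t_i-t_j|/\varepsilon^2)$. It is uniformly bounded and Lipschitz in these arguments.*

*Proof.* Pointwise remainders in this proof may carry a factor polynomial in $|x|$. Such factors are preserved by $P_t^\varepsilon$, uniformly for $t\le\tau$, by Gronwall's lemma applied to the process $Z$ in Lemma 4.1.

Let $\chi^{(t)}(x)=(e^{t\mathcal L_0/\varepsilon^2}\chi)(x/\varepsilon)$. The function $e^{s\mathcal L_0}\chi$ decays exponentially in $s$ in every $C^r$ norm. For a vector field $\psi$ with entries in $C_P^\infty$ and $s\ge0$, it follows that
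$$
(\partial_t-\mathcal L^\varepsilon)(\chi^{(s+t)}\cdot\psi)=O(\varepsilon^{-1}e^{-ct/\varepsilon^2}).
$$
Duhamel's formula gives
$$
P_t^\varepsilon(\chi^{(s)}\cdot\psi)=\chi^{(s+t)}\cdot\psi+O(\varepsilon).\tag{16}
$$
Next let $v\in C_P^\infty$, and apply (5) with $k=2$ to $s\mapsto P_{t-s}v$. Since $\mathcal M_1=0$, Dynkin's formula and (16) give
$$
P_t^\varepsilon v=P_tv+\varepsilon\bigl(\chi^{(0)}\cdot\nabla P_tv-\chi^{(t)}\cdot\nabla v\bigr)+O(\varepsilon^2).\tag{17}
$$

Put $\Pi_i=\prod_{j<i}\phi_j(X^\varepsilon(t_j))$ and let $t\in[t_{i-1},t_i]$. By reversibility,
$$
\mathbb E[\Pi_i\mid X^\varepsilon(t)=\cdot\,]=P^\varepsilon_{t-t_{i-1}}\bigl(\phi_{i-1}P^\varepsilon_{t_{i-1}-t_{i-2}}(\cdots\phi_1)\bigr).
$$
Induction with (16) and (17) shows that this equals
$$
r+\varepsilon\Bigl(\chi^{(0)}\cdot r_0+\sum_{1\le j<i}\chi^{(t-t_j)}\cdot r_j\Bigr)+O(\varepsilon^2).
$$
Here $r$ is the corresponding conditional expectation for $X$. The vector fields $r_j$ are obtained from the test functions by products, gradients and the semigroup $P_t$, so they depend on $p$ only through $K$.

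Now take $k=3$ in (5). By (3), Lemma 5.1 and $\langle\chi\rangle=0$,
$$
\mathbb E[\Pi_i\,\mathcal R^\varepsilon u_i]=\mathbb E[\Pi_i\,u_i]+\varepsilon^2\!\int\Bigl[\nabla u_i\cdot\Bigl(\Gamma(0)r_0+\sum_{1\le j<i}\Gamma\bigl(\tfrac{t-t_j}{\varepsilon^2}\bigr)r_j\Bigr)+r\,\mathcal N(\Gamma(0))u_i\Bigr]d\mu+O(\varepsilon^3),
$$
where the functions inside the expectations are evaluated along $X^\varepsilon$ at time $t$. By (5) and Dynkin's formula, the increment of the left side over $[t_{i-1},t_i]$ is
$$
\varepsilon^2\int_{t_{i-1}}^{t_i}\int r\,\mathcal M_2u_i\,d\mu\,dt+O(\varepsilon^3).
$$
Sum over $2\le i\le\ell$. The terms $\mathbb E[\Pi_iu_i]$ telescope to the left side of (15) minus $\int\phi_1u_2(t_1)\,d\mu^\varepsilon$. The latter integral is $I_0(K)+O(\varepsilon^3)$ by (3). The remaining endpoint terms form $I_2$. ∎

### 5.2. Chiral microstructures

Let $d=2$, identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{\mathrm i\pi/3}$. Call a real potential with frequencies in $\mathbb Z[\omega]$ *chiral* if
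$$
p(\omega y)=p(y),\qquad p(\bar y)=-p(y).
$$
Such a potential is even. The symmetric matrices $K$ and $\Gamma(s)$ commute with the rotation by $\pi/3$, so they are multiples of the identity. We write $K=\kappa I$. Since $-p$ is the mirror image of $p$, it has the same $K$ and $\Gamma$.

On functions of zero average, define the symmetric bilinear form $(f,g)=\langle f(-\mathcal L_0)^{-1}g\rangle$. Put
$$
J=D_1\partial_2-D_2\partial_1,\qquad\beta(p)=\bigl(\operatorname{div}\chi-\langle\operatorname{div}\chi\rangle,\ \operatorname{curl}\chi\bigr).
$$
Here $\langle\operatorname{curl}\chi\rangle=0$ because $K$ is symmetric.

**Lemma 5.3.** *For chiral $p$ and every smooth $U$,*
$$
\mathcal M_2(p)-\mathcal M_2(-p)=\tfrac12\beta(p)\,[\mathcal L_2,J].
$$

*Proof.* Only the first term of (13) contributes to the difference. Use the components $v_\pm=v_1\pm\mathrm iv_2$ for all vector indices. Then
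$$
\mathcal S=\tfrac14\sum_{s,t=\pm}(f_{st}\partial_{-s}\partial_{-t}+g_{st}D_{-s}\partial_{-t}),\qquad
\mathcal S^\dagger=\tfrac14\sum_{s,t=\pm}(f_{st}D_{-t}D_{-s}+g_{st}D_{-t}\partial_{-s}).
$$
Rotation by $\omega$ multiplies $f_{st}$ and $g_{st}$ by $\omega^{s+t}$. A pairing of two such functions therefore vanishes unless its four signs sum to zero. Reversing all signs conjugates a pairing, and so does replacing $p$ by its mirror image. Thus the difference is obtained by replacing each pairing by $2\mathrm i$ times its imaginary part. There are three groups of terms.

- The $\partial_i$ commute with each other, as do the $D_i$. The $(f,f)$ terms therefore collect into the coefficients $(f_{++},f_{--})$ and $(f_{+-}+f_{-+},f_{+-}+f_{-+})$. Both are real.
- Among the $(g,g)$ terms, only $(g_{-+},g_{-+})$ and its conjugate can be non-real. Its imaginary part is $2\beta(p)$. Since $D_\mp\partial_\pm=\mathcal L_2\pm\mathrm iJ$, these terms contribute $\frac{\mathrm i}{4}\beta(p)[D_-\partial_+,D_+\partial_-]=\frac12\beta(p)[\mathcal L_2,J]$.
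- The mixed terms collect into $D_+D_-(zD_+\partial_-+\bar zD_-\partial_+)$ and its adjoint, for some $z\in\mathbb C$.

Consequently, for a real number $\beta'$ depending only on $p$,
$$
\mathcal M_2(p)-\mathcal M_2(-p)=\tfrac12\beta(p)[\mathcal L_2,J]+\beta'(D_iD_iJ-J\Delta).\tag{18}
$$

We show that $\beta'=0$ by duality. For $F\in\mathbb R^2$, let $q$ be the invariant density of $\Delta+(F-\nabla p)\cdot\nabla$ with respect to normalised Lebesgue measure on the torus. The current $j=(F-\nabla p)q-\nabla q$ is divergence free. Its mean is the drift velocity
$$
v(p,F)=\int(F-\nabla p)q\,dy .
$$
Write $v^\perp=(-v_2,v_1)$. Then $j^\perp=\nabla\Psi$, where $\Psi(y)-v(p,F)^\perp\cdot y$ is periodic. Moreover, $e^{p-F\cdot y}j=-\nabla(e^{p-F\cdot y}q)$ is curl free, which means that
$$
\Delta\Psi+(\nabla p-F)\cdot\nabla\Psi=0 .
$$
This operator is the generator belonging to $(-p,-F)$. Integrating against its invariant density gives
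$$
v(p,F)^\perp\cdot v(-p,-F)=0.\tag{19}
$$

Apply (5) with $k=3$ and $U=-F\cdot x$ to the coordinate functions. The function $\mathcal R^\varepsilon x-x$ depends only on $y$ and is periodic. Integration against the invariant density for $(p,\varepsilon F)$ gives
$$
v(p,\varepsilon F)=\varepsilon\kappa F+\varepsilon^3\mathcal M_2(p)x+O(\varepsilon^4),
$$
where $\mathcal M_2(p)x$ is a constant vector, homogeneous of degree three in $F$. For this $U$ the operators $\mathcal L_2$ and $J=F^\perp\cdot\nabla$ commute, so (18) gives
$$
\mathcal M_2(p)x-\mathcal M_2(-p)x=\beta'|F|^2F^\perp .
$$
Evaluated at $\varepsilon F$, the left side of (19) is thus $\varepsilon^4\kappa\beta'|F|^4+O(\varepsilon^5)$. Hence $\beta'=0$. ∎

**Lemma 5.4.** *There is a chiral trigonometric polynomial $P$ with the following properties for all small $\delta>0$. First, $\beta(\delta P)\ne0$. Second, the derivative of $K$ at $-\delta P$ maps the even periodic functions onto the symmetric $2\times2$ matrices.*

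*Proof.* Up to constants, the corrector for $\delta P$ is
$$
\chi=\delta\nabla\Delta^{-1}P+\delta^2\Delta^{-1}\bigl(\nabla^2\Delta^{-1}P\;\nabla P\bigr)+O(\delta^3).
$$
Thus $\operatorname{div}\chi=\delta P+O(\delta^2)$, while $\operatorname{curl}\chi$ starts at order $\delta^2$. In Fourier variables, $\beta(\delta P)=\delta^3\beta_3(P)+O(\delta^4)$, with
$$
\beta_3(P)=\sum_{\xi+\xi'+\xi''=0}\hat P(\xi)\hat P(\xi')\hat P(\xi'')\,\frac{(\xi\cdot\xi')(\xi\times\xi')}{|\xi'|^2|\xi''|^4}.
$$

Take $\xi_1=2+\omega$, $\xi_2=1+3\omega$ and $\xi_3=-\xi_1-\xi_2$. Their squared lengths are $(n_1,n_2,n_3)=(7,13,37)$. Let $\mathcal G$ be the group of order twelve generated by multiplication by $\omega$ and by conjugation. None of the $\xi_i$ lies on a mirror line of $\mathcal G$. For real $s_i$, the potential
$$
P(y)=\sum_{i=1}^3s_i\sum_{g\in\mathcal G}\det(g)\,e^{\mathrm i\,g\xi_i\cdot y}
$$
is chiral. We compute the coefficient of $s_1s_2s_3$ in $\beta_3(P)$.

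A triple $(\xi_1,\xi',\xi'')$ with sum zero and squared lengths $(7,13,37)$ has either $\xi'=\xi_2$, or $\xi'$ equal to the reflection of $\xi_2$ in $\mathbb R\xi_1$. This reflection is $\xi_1^2\bar\xi_2/7=(27-4\omega)/7$, which is not in $\mathbb Z[\omega]$. Hence only the triples $(g\xi_1,g\xi_2,g\xi_3)$ and their permutations contribute. Each $g$ gives the same contribution, because the sign $\det(g)^3$ cancels the sign change of the cross product. Summing over permutations, with $2\xi\cdot\xi'=|\xi''|^2-|\xi|^2-|\xi'|^2$, gives the coefficient
$$
6\,(\xi_1\times\xi_2)\,\frac{(n_2-n_1)(n_3-n_1)(n_3-n_2)(n_1+n_2+n_3)}{(n_1n_2n_3)^2}\ne0 .
$$
We can therefore choose the $s_i$ so that $\beta_3(P)\ne0$.

For the second claim, let $Z_{ij}=(e_i+\nabla\chi_i)\cdot(e_j+\nabla\chi_j)$, an even function. Differentiating $e\cdot Ke=\min_\psi\langle|e+\nabla\psi|^2\rangle$ in a direction $q$ gives
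$$
DK[q]=-\langle q\,(Z-\langle Z\rangle)\rangle .
$$
This map is onto if the three entries of $Z-\langle Z\rangle$ are linearly independent. At $-\delta P$ we have $Z-\langle Z\rangle=-2\delta\nabla^2\Delta^{-1}P+O(\delta^2)$. The entries of $\nabla^2\Delta^{-1}P$ are independent, because the spectrum of $P$ contains three pairwise non-parallel vectors. Independence persists for small $\delta$. ∎

### 5.3. Proof of the barrier

*Proof of Proposition 5.1.* First let $d=2$, and take $p=\delta P$ from Lemma 5.4. Since $K(\delta P)\to I$, we can fix $\delta$ so small that $(M,\Sigma)\in\Theta$ for all $\Sigma$ near $K(p)$.

For the quadratic potential, $[\partial_i,D_j]=-M_{ij}$. Also $J=\mathcal N(E)$ with $E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Hence $[\mathcal L_2,J]=\mathcal N(EM-ME)$, and Lemma 5.3 becomes
$$
\mathcal M_2(p)=\mathcal M_2(-p)+\mathcal N(B),\qquad B=\tfrac12\beta(p)(EM-ME).\tag{20}
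$$
The matrix $B$ is symmetric, and it is nonzero because $M$ is not scalar. Apply the inverse function theorem on a three-dimensional space of even perturbations given by Lemma 5.4. This yields even potentials $p_\varepsilon=-p+O(\varepsilon^2)$ with $K(p_\varepsilon)=K(p)+\varepsilon^2B$.

If $d>2$, use an orthonormal eigenbasis of $M$ whose first two eigenvalues differ, and let the potentials depend on the first two coordinates only. Then $\chi_j=0$ for $j>2$, and $\mathcal S$ involves only these two coordinates. The matrices $K$ and $\Gamma$ again agree for $\pm p$. So (20) and the construction of $p_\varepsilon$ remain valid, with $B$ extended by zeros.

The coefficients of $\mathcal M_2$ are Lipschitz in the potential. So is $\Gamma(s)$, uniformly in $s\ge0$, by Duhamel's formula and the exponential decay of $e^{s\mathcal L_0}\chi$. By (14) and (15), every expectation in (4) for $X^{\varepsilon,p_\varepsilon}$ equals
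$$
I_0(K)+\varepsilon^2I_1\bigl(K;\mathcal N(B)+\mathcal M_2(-p)\bigr)+\varepsilon^2I_2+O(\varepsilon^3),
$$
where $K$ and $I_2$ are the values shared by $p$ and $-p$. By (20), this is also the expansion for $X^{\varepsilon,p}$. This proves the bound on $\mathsf d$.

Both processes converge in $\mathsf d$ to $X_\theta$ with $\theta=(M,K(p))$. For a Lipschitz stable procedure, its errors on the two processes therefore add up to at least $|B|\varepsilon^2-C\varepsilon^3$. Its order is at most two. Order two is attained, by Proposition 4.1 and Lemma 3.3(1).

For (2), let $\dot m$ be the derivative of $s\mapsto m(X_{(M,K+sB)})$ at $s=0$. Equations (14), (15) and (20) give
$$
m(X^{\varepsilon,\pm p})=m(X_\theta)+O(\varepsilon^2),\qquad m(X^{\varepsilon,p})-m(X^{\varepsilon,-p})=\varepsilon^2\dot m+O(\varepsilon^3).
$$
Differentiating the model consistency identity gives $DH(m(X_\theta))\,\dot m=(0,B)$, and the claim follows. ∎

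Measurement noise makes the stability hypothesis unnecessary. Suppose that we observe $N$ independent copies of $(X^\varepsilon(t_i)+\eta_i)_{i\le\ell}$ at fixed times. Let the $\eta_i$ be independent of each other and of $X^\varepsilon$, with a fixed Student density $\varrho(z)\propto(1+c|z|^2)^{-r}$, where $c>0$ and $r>d/2$.

**Corollary 5.1.** *In the setting of Proposition 5.1, let $N\varepsilon^6\to0$. Then every estimator $\hat\Sigma$ satisfies*
$$
\liminf_{\varepsilon\to0}\ \max_{p'\in\{p,p_\varepsilon\}}\mathbb P_{p'}\bigl(|\hat\Sigma-\sigma K(p')|\ge\tfrac12\sigma|B|\varepsilon^2\bigr)\ge\tfrac12 .
$$

*Proof.* The functions $x\mapsto\varrho(z-x)/\varrho(z)$, $z\in\mathbb R^d$, form a bounded subset of $C_P^\infty$. They are bounded below by $c'(1+|x|)^{-2r}$. By Proposition 5.1(1) and tightness, the two densities of one observation satisfy
$$
|f_p-f_{p_\varepsilon}|\le C\varepsilon^3\prod_i\varrho(z_i),\qquad f_p\ge c''\prod_i\varrho(z_i).
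$$
Their $\chi^2$ divergence is $O(\varepsilon^6)$. The total variation distance between the $N$-fold products thus tends to zero, and the two-point testing argument [16, Chapter 2] gives the claim. ∎

In particular, the parametric rate $N^{-1/2}$ is unattainable for $\varepsilon^{-4}\ll N\ll\varepsilon^{-6}$.

## 6. Conclusion

The attainable order of stable inference for two-scale Langevin dynamics depends on the dimension and on the large-scale potential. It is unlimited in one dimension and for generic potentials. For anisotropic Ornstein–Uhlenbeck models it equals two. In that case the commutator through which a chiral microstructure acts is itself a change of the effective diffusivity.

The classification in higher dimensions is not complete. We do not know the maximal order when $M$ is known to be scalar, or whether every failure of Assumption 3.1 produces a barrier. Our example uses a hexagonal lattice and a non-separable microstructure, so prior knowledge of $p$ might permit higher orders. Finally, we have not estimated how the constants in Proposition 4.2 grow with $k$, which is needed to choose the order for a given amount of data.
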